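# A Sharp One-Bit Limit for Memory-Based Event-Triggered Stabilization of Linear Plants under Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear plant with $n_u$ inputs whose unstable poles have product of modulus $M>1$. On a fixed schedule, it can be mean-square stabilized through an i.i.d. scalar fading gain only if $M^{2/n_u}<1+s$, where $s$ is the squared mean of the gain divided by its variance. This paper asks how far that limit moves when a packet is faded once and then held until the next event. For every trigger, and every controller that fixes its output before the current gain is known, stability is shown to require $M^{2/n_u}<4s+3$. Conversely, for every $s\ge1$, a specially constructed plant and a two-point fading law reach $4s+3-s^{-1/2}$, using a memory output-feedback controller and a memory dynamic trigger. Event-triggering therefore adds at most one bit per input to the mean-square capacity, and the constant one is optimal over all plants and laws. The same factor of four is approached under packet dropouts of small probability. With a modified trigger, the designs extend to nearby interval type-2 fuzzy plants and have finite $\mathscr H_\infty$ gain.

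## I. Introduction

Random channel gains limit the instability that feedback can overcome. Let the gain have mean $\bar\xi$ and variance $\xi^*$, and put $s=\bar\xi^2/\xi^*$. For a single-input plant that transmits at every sample, the mean-square threshold is $M^2<1+s$. This goes back to the uncertainty threshold principle [2] and to Elia [3], and $\frac12\log_2(1+s)$ is called the mean-square capacity. Packet dropouts were treated in [4] and multi-input plants in [5]. For scalar plants, the authors of [6] treated all moments and arbitrary causal controllers.

On the other hand, event-triggering mechanisms, including the dynamic ones of [7], are usually introduced to save transmissions. The authors of [8] applied them to interval type-2 (IT2) fuzzy systems under fading. Kong and Wang [1] added a memory output-feedback (MOF) controller and a memory dynamic event-triggering mechanism (MDETM). Both works seek sufficient conditions involving $\bar\xi$ and $\xi^*$. The dropout design in [9] operates inside the classical stabilizability region.

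In the loop of [1], a whole packet of past outputs is multiplied by one gain and then held. A transmission thus injects fresh multiplicative noise, while silence injects none. The memory controller can shape its response into long constant stretches, and the memory trigger can recognize them. This raises a question: *can this architecture stabilize plants that no fixed schedule can, and how much can it gain?*

The closest earlier results concern other mechanisms. Event times can carry information and lower the required data rate [10], [11], but the receivers constructed here decode nothing from them. The authors of [13] improve on the quadratic cost of periodic control under additive noise. Holding and zeroing the input after a loss are compared in [12] as two fixed actuator rules. The effect of triggering on the fading limit does not appear to have been determined.

The main contributions are as follows.

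(1) For linear plants, every trigger and every controller that acts before the current gain is known must satisfy $M^{2/n_u}<2(1+s)+2\sqrt{s(1+s)}<4s+3$.

(2) Over all plants and laws with a given $s\ge1$, this bound is tight to within $s^{-1/2}$. For $s\ge2$, the MDETM of [1] itself reaches $4s-2$ if signed weights are allowed. Under dropouts of probability $p\to0$, the supremum of $pM^{2/n_u}$ over stabilizable plants tends to $4$, whereas fixed schedules require $pM^{2/n_u}<1$.

(3) With a static memory trigger, these designs tolerate small IT2 uncertainty and have finite $\mathscr H_\infty$ gain.

**Notations.** $|\cdot|$ is the Euclidean norm, and $c$ is a constant that may change between occurrences. For a matrix, $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$. Integrals over the unit circle $\mathbb T$ use normalized measure. For a real Laurent polynomial $H(\zeta)=\sum_jh_j\zeta^j$, put
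$$\|H\|^2=\sum_jh_j^2,\qquad \mathcal M(H)=\exp\int_{\mathbb T}\log|H|,\qquad \mathcal R(H)=\sum_{j:\,h_j\ne h_{j-1}}h_j^2 .$$
Here $\mathcal M$ is the Mahler measure. The *run energy* $\mathcal R$ counts each run of equal consecutive coefficients once.

## II. Model Description and Problem Formulation

### A. Discrete-Time IT2 T-S Fuzzy Systems

The global fuzzy model is
$$x(t+1)=\sum_im_i\big(A_ix(t)+B_{ui}u(t)+B_{di}d(t)\big),\tag{1}$$
with outputs $y=\sum_im_iC_{yi}x$ and $z=\sum_im_iC_{zi}x$. The uncertain grades $m_i=m_i(x(t))$ are nonnegative and sum to one. A *linear plant* $(A,B)$ is the case of one rule with $d=0$.

### B. Fading Channel

The gains $\xi(t)$ are real and i.i.d., with $0<\xi^*<\infty$. Put $\theta(t)=1$ at the transmission times $0=t_0<t_1<\cdots$ and $\theta(t)=0$ otherwise. If $v(t)$ is the intended input, then
$$u(t)=\begin{cases}\xi(t)v(t),&\theta(t)=1,\\ u(t-1),&\theta(t)=0.\end{cases}\tag{2}$$

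Let $\mathcal F_t$ be generated by $x(0)$, $\xi(0),\dots,\xi(t-1)$ and any independent randomization. A *strategy* is any choice of $\mathcal F_t$-measurable $\theta(t)$ and $v(t)$.

### C. MOF Controller and MDETM

The MOF controller with constant gains is
$$v(t)=\sum_{j=1}^{\kappa}K^{(j)}y(t+1-j).\tag{3}$$
For $t\ge1$, the dynamic trigger is
$$\theta(t)=1\iff|\hat\varepsilon(t)|^2\ge\rho|y(t)|^2+\varpi(t)/\nu,\tag{4}$$
where $\varpi(0)=0$ and
$$\varpi(t+1)=\mu\varpi(t)+\rho|y(t)|^2-(1-\theta(t))|\hat\varepsilon(t)|^2 .$$
The parameters satisfy $\rho>0$, $0<\mu<1$ and $\nu\mu\ge1$. Thus $\varpi\ge0$, since a silent step gives $\varpi(t+1)\ge(\mu-1/\nu)\varpi(t)$.

With $t_k$ the last transmission before $t$, two errors will be used:
$$\hat\varepsilon(t)=\sum_{j=1}^{\kappa}\varrho_j\big(y(t+1-j)-y(t_k+1-j)\big),\qquad\sum_j\varrho_j=1,\tag{5a}$$
$$\hat\varepsilon(t)=v(t)-u(t-1).\tag{5b}$$
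Choice (5a) is the MDETM of [1], with the past errors read as they enter the closed-loop model of that paper.

**Remark 1.** Fading the packet before applying (3) gives exactly (2). The fuzzy controller of [1] is also a strategy if its membership grades do not depend on the current gain, or if $\xi\in\{0,1\}$. Other receivers that process the faded amplitude nonlinearly are not covered. A constant actuator failure factor $\alpha_f>0$ can be absorbed into $\xi$ without changing $s$.

### D. Closed-Loop System

**Definition 1.** The loop is *mean-square exponentially stable*, or simply *stable*, if for $d=0$ there are $c$ and $\lambda<1$ such that
$$\mathbb E\{|x(t)|^2+|u(t)|^2\}\le c\lambda^t|x(0)|^2\quad\text{for all }t\text{ and }x(0).$$
It has *finite $\mathscr H_\infty$ gain* if, for some $\gamma$, the bound $\sum_t\mathbb E|z(t)|^2\le\gamma^2\sum_t|d(t)|^2$ holds whenever $x(0)=0$.

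Fix $n_u$. Let $\mathcal C(s)$ be the supremum of $M(A)^{2/n_u}$ over all linear plants and all laws with $\bar\xi^2/\xi^*=s$ for which some strategy is stabilizing. The benchmark is the following form of the classical bound, proved in the Appendix for completeness.

**Lemma 1.** If a linear plant with $M(A)>1$ is stabilized with a deterministic infinite sequence $(t_k)$, then $M(A)^{2/n_u}<1+s$.

The lower bounds use one family of loops. Given $H(\zeta)=1+\sum_{j=1}^\kappa h_j\zeta^j$, take $y,u\in\mathbb R^{n_u}$ and
$$y(t+1)=-\sum_{j=1}^\kappa h_jy(t+1-j)+u(t),\qquad K^{(j)}=h_jI.\tag{6}$$
The state is $x(t)=(y(t),\dots,y(t-\kappa+1))$, and Jensen's formula gives $M(A)^{1/n_u}=\mathcal M(H)$. The loop satisfies
$$y(t+1)=u(t)-v(t).\tag{7}$$
Hence (5b) equals $v(t)-v(t-1)-y(t)$. This is a weighted sum of the last $\kappa+1$ outputs, so it needs no acknowledgment from the actuator.

## III. Main Results

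**Theorem 1.** If some strategy stabilizes the linear plant $(A,B)$, then
$$M(A)^{2/n_u}<2(1+s)+2\sqrt{s(1+s)}<4s+3.\tag{8}$$

**Proof.** The second inequality is elementary, and the first is trivial if $M(A)=1$. Let $M=M(A)>1$, and draw $x(0)$ uniformly from a basis. Apply the spectral projection for the eigenvalues of modulus greater than one, keeping the names $x,A,B$. Then $|\det A|=M$.

*Step 1: normalization.* Put $\sigma^2=\bar\xi^2+\xi^*$. Since $\mathbb E\{\theta|u|^2\}=\sigma^2\mathbb E\{\theta|v|^2\}$, the matrix $S=\sum_t\mathbb E\{\theta vv^T\}$ is finite. Almost surely every input lies in its range, which has some dimension $r\le n_u$. Restrict $B$ to this range, and choose input coordinates in which $S=I_r$.

The restricted pair is controllable, since an uncontrollable mode would diverge from some basis vector. In particular, $r\ge1$.

*Step 2: upper bound on the input increments.* Put $u(-1)=0$ and $\Delta(t)=u(t)-u(t-1)$. Each transmitted value is replaced at most once, so
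$$\sum_t\mathbb E\{\theta(t)|u(t-1)|^2\}\le\sum_t\mathbb E\{\theta(t)|u(t)|^2\}=\sigma^2r.$$
Also $\mathbb E\{\theta(t)u(t)^Tu(t-1)\}=\bar\xi\,\mathbb E\{\theta(t)v(t)^Tu(t-1)\}$. The Cauchy–Schwarz inequality gives
$$\sum_t\mathbb E|\Delta(t)|^2\le2r(\sigma^2+|\bar\xi|\sigma).\tag{9}$$

*Step 3: lower bound.* The standard minimum-energy argument (see, e.g., [14]) is applied to the increments. Let $P^{-1}=\sum_{k\ge1}A^{-k}BB^T(A^{-k})^T>0$. Then $AP^{-1}A^T=P^{-1}+BB^T$, which implies
$$\det(I+B^TPB)=M^2,\qquad\min_w\big\{|w|^2+(A\chi+Bw)^TP(A\chi+Bw)\big\}=\chi^TP\chi.$$

Define $\chi(0)=(I-A^{-1})x(0)$ and $\chi(t)=x(t)-x(t-1)$ for $t\ge1$. Then $\chi(t+1)=A\chi(t)+B\Delta(t)$. Moreover, $\Delta(t)$ is an $\mathcal F_t$-measurable vector plus the conditionally centered term $e(t)=\theta(t)(\xi(t)-\bar\xi)v(t)$. With $V(t)=\mathbb E\{\chi(t)^TP\chi(t)\}$, it follows that
$$\mathbb E|\Delta(t)|^2+V(t+1)\ge V(t)+\mathbb E\{e(t)^T(I+B^TPB)e(t)\}.$$
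Here $V(0)>0$, $V(t)\to0$ and $\sum_t\mathbb E\{ee^T\}=\xi^*I_r$. Summation and the arithmetic–geometric mean inequality give
$$\sum_t\mathbb E|\Delta(t)|^2>\xi^*\operatorname{tr}(I+B^TPB)\ge\xi^*rM^{2/r}\ge\xi^*rM^{2/n_u}.$$
Comparison with (9) proves (8). $\square$

**Remark 2.** A design for (1) that is valid for all membership functions must work for constant ones. Thus (8) must hold for every convex combination of the $A_i$.

To approach (8), note that an isolated actuation error in (6) produces the control response $h_1,h_2,\dots$. A trigger can send this response with one transmission per run, so that the injected noise is proportional to the run energy. What is needed is therefore a polynomial with large Mahler measure and small run energy.

**Theorem 2.** For every $M\ge2$ and $\epsilon>0$, there is a real polynomial $H$ with $h_0=h_1=1$ and $H(1)\ne1$ such that
$$\mathcal M(H)>M,\qquad4\mathcal R(H)<M^2+\frac{M}{M-1}+\epsilon.\tag{10}$$

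**Proof.** The construction makes $|(1-\zeta)H(\zeta)|$ close to $M$ on most of the circle. It uses blocks whose successive runs nearly alternate in sign.

*Step 1: the initial block.* Let $a=1-2/M$ and $U_\infty=1/(1+a\zeta)$. Then
$$\max_{\mathbb T}|(1-\zeta)U_\infty|\le\frac2{1-a}=M,\qquad\|(1+\zeta)U_\infty\|^2=\frac2{1+a}=\frac M{M-1}.$$
Take $M_1$ slightly larger than $M$. Take a Taylor section $U$ of $U_\infty$, long enough that $Q=(1-\zeta)U$ satisfies $\max_{\mathbb T}|Q|<M_1$. The parallelogram law gives $4\|U\|^2-\|Q\|^2=\|(1+\zeta)U\|^2$. Hence $M_1$, $U$ and $\delta\in(0,1)$ can be fixed so that
$$4\|U\|^2+\frac{M_1^2-\|Q\|^2}{1-\delta}<M^2+\frac M{M-1}+\epsilon.\tag{11}$$

*Step 2: completion to constant modulus.* For $|\alpha|<M_1$, expand
$$\frac{\alpha+M_1\omega}{1+\bar\alpha\omega/M_1}=\alpha+\sum_{k\ge1}b_k(\alpha)\omega^k,\qquad b_k(\alpha)=\Big(M_1-\frac{|\alpha|^2}{M_1}\Big)\Big(-\frac{\bar\alpha}{M_1}\Big)^{k-1}.$$
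The left side has modulus $M_1$ for $\omega\in\mathbb T$, so $\sum_k|b_k(\alpha)|^2=M_1^2-|\alpha|^2$.

Fix $M_2\in(M,M_1)$. The series converges uniformly for $\alpha\in Q(\mathbb T)$ and $\omega\in\mathbb T$. So there is $K$ such that its section $\phi_\alpha(\omega)$ of degree $K$ has modulus at least $M_2$ for all these $\alpha$ and $\omega$.

*Step 3: a dyadic partition of the circle.* Let $I=\{\zeta\in\mathbb T:|1-\zeta|^2>4(1-\delta)\}$. Take $\ell\ge1$ and $N=2^\ell$. Let $T_j$ be the set of $\zeta$ for which $j$ is the *largest* index in $\{0,\dots,\ell\}$ with $\zeta^{2^j}\in I$. Let $T_*$ be the set on which there is no such index.

Squaring is ergodic on $\mathbb T$, so the measure $|T_*|$ tends to zero as $\ell\to\infty$. The function $\log|Q(\zeta^N)|$ is integrable, and its distribution does not depend on $N$. Hence $\ell$ can be fixed so that
$$(1-|T_*|)\log M_2+\int_{T_*}\log|Q(\zeta^N)|>\log M.\tag{12}$$

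Both $\mathbf 1_{T_j}(\zeta)$ and $Q(\zeta^N)$ depend on $\zeta$ only through $\zeta^{2^j}$. Therefore, for $0\le j\le\ell$ and $1\le k\le K$, the formula
$$f_{jk}(\zeta^{2^j})=\mathbf 1_{T_j}(\zeta)\,\frac{b_k(Q(\zeta^N))}{1-\zeta^{2^j}}$$
defines bounded functions $f_{jk}$ on $\mathbb T$. They satisfy $f_{jk}(\bar\zeta)=\overline{f_{jk}(\zeta)}$, so their Fourier coefficients are real. Since the $T_j$ are disjoint,
$$\sum_{j,k}\int_{\mathbb T}|f_{jk}|^2\le\frac{M_1^2-\|Q\|^2}{4(1-\delta)}.\tag{13}$$

*Step 4: approximation by polynomials.* Let $g_{jk}$ be the $n$-th Fejér mean of $f_{jk}$. It is a real Laurent polynomial with $\|g_{jk}\|^2\le\int|f_{jk}|^2$, and it converges to $f_{jk}$ almost everywhere as $n\to\infty$. The positive integers $e_{jk}=k(K+1)^j$ are distinct. Put
$$F_n(\zeta,\omega)=Q(\zeta^N)+\sum_{j,k}\omega^{e_{jk}}(1-\zeta^{2^j})\,g_{jk}(\zeta^{2^j}).$$

For almost every $\zeta\in T_j$, the polynomial $F_n(\zeta,\cdot)$ converges coefficientwise to $\phi_{Q(\zeta^N)}(\omega^{(K+1)^j})$, whose Mahler measure is at least $M_2$. For every $\zeta$, Jensen's formula gives $\mathcal M(F_n(\zeta,\cdot))\ge|Q(\zeta^N)|$. By Lemma A1, Fatou's lemma and (12), one can fix $n$ with
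$$\iint_{\mathbb T^2}\log|F_n|>\log M.$$

*Step 5: return to one variable.* Write $D_m=1+\zeta+\dots+\zeta^{m-1}$. For a large integer $q$, let
$$H(\zeta)=D_N(\zeta)U(\zeta^N)+\sum_{j,k}\zeta^{qe_{jk}}D_{2^j}(\zeta)\,g_{jk}(\zeta^{2^j}).$$
The summands occupy disjoint intervals of nonnegative exponents, and $h_0=h_1=1$. Since $(1-\zeta)H=F_n(\zeta,\zeta^q)$ and $\mathcal M(1-\zeta)=1$, Lemma A2 gives $\mathcal M(H)>M$ for large $q$.

The polynomial $D_m(\zeta)g(\zeta^m)$ repeats each coefficient of $g$ exactly $m$ times. Hence
$$\mathcal R(H)\le\|U\|^2+\sum_{j,k}\|g_{jk}\|^2,$$
and (10) follows from (11) and (13). Finally, if $H(1)=1$, add a sufficiently small monomial of degree $\deg H+1$. Both strict inequalities are preserved. $\square$

**Remark 3.** Theorem 2 is related to flatness problems for polynomials with coefficients $\pm1$; see [15]. The constraint here is different, and no result on those problems is used.

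For $s>0$ and small $p>0$, consider the law
$$\xi=\begin{cases}1&\text{with probability }1-p,\\1+\eta&\text{with probability }p,\end{cases}\qquad\eta=\frac1{\sqrt{sp(1-p)}-p}.\tag{14}$$
It has $\bar\xi^2/\xi^*=s$ exactly. As $p\to0$, one has $\eta\to\infty$ and $p\eta^2\to1/s$.

**Theorem 3.** Consider the loop (6) with $H(1)\ne1$ and the trigger (4), in one of the following cases.

- **(a)** The error is (5a) with $\varrho_j=h_j/(H(1)-1)$, and $h_1\ne0$. Put $R=\mathcal R(H-1)$.
- **(b)** The error is (5b). Put $R=\mathcal R(H)-1$.

If $s>R$ and $\rho$ is sufficiently small, then the loop is stable under (14) for all sufficiently small $p$.

**Proof.** Put $\Sigma=H(1)-1$. Let $\bar v(t)$ be the last value of $v$ sent before time $t$, and let $\alpha(t)=u(t-1)-\bar v(t)$. In case (a), rescaling $\rho$ and $\varpi$ by $\Sigma^2$ allows the error to be taken as $\hat\varepsilon=v-\bar v$.

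For $t\ge1$, the vector $Z=(x,\bar v,\alpha,\sqrt\varpi)$ is a Markov state with positively homogeneous dynamics. A silent step keeps $(\bar v,\alpha)$, and a transmission gives $\alpha\in\{0,\eta\bar v\}$. So for small $p$ the state lies in the invariant cone
$$\mathcal Z=\big\{Z:\ \alpha=0\ \text{ or }\ |\bar v|\le\tfrac12\min\{1,|\Sigma|\}\,|\alpha|\big\}.$$
On this cone, $|\bar v(t)|+|\alpha(t)|\le3|u(t-1)|$.

Below, time is counted from an arbitrary state $Z\in\mathcal Z$. The *nominal* trajectory $Z^0(t)$ is the one with $\xi\equiv1$. It does not depend on $p$.

*Step 1: nominal trajectories decay.* Put $e(t)=(1-\theta(t))\hat\varepsilon(t)$. Since $\varpi\ge0$,
$$\sum_{t<n}|e(t)|^2\le\varpi(0)+\rho\sum_{t<n}|y(t)|^2.\tag{15}$$
In case (b), (7) gives $y(t+1)=-e(t)$.

In case (a), it gives $y(t+1)=\alpha(0)\mathbf 1_{t<\tau}-e(t)$, where $\tau\le\infty$ is the first transmission time. For $\kappa\le t<\tau$, substitution into $e(t)=v(t)-\bar v(0)$ yields
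$$\sum_{j=0}^\kappa h_je(t-j)=\Sigma\alpha(0)-\bar v(0).$$
The right side has norm at least $|\Sigma||\alpha(0)|/2$. Thus, in both cases,
$$\sum_{t\le n}|y(t)|^2\le c|Z|^2+c\sum_{t<n}|e(t)|^2,$$
with $c$ depending only on $H$.

Take $c\rho\le1/2$. Then (15) gives $\sum_t|y(t)|^2\le c|Z|^2$. The remaining components are bounded through (7) and $\varpi(t+1)\le\mu\varpi(t)+\rho|y(t)|^2$. Hence
$$\sum_t|Z^0(t)|^2\le c|Z|^2,\qquad Z\in\mathcal Z.\tag{16}$$

*Step 2: transmitted energy.* Let $J(Z)=\sum_t\theta(t)|v(t)|^2$ along the nominal trajectory. Define
$$Z_\alpha=\big((\alpha,0,\dots,0),\,0,\,\alpha,\,0\big).$$
Require also that $\rho$ be smaller than every nonzero number among $h_1^2$ and the $(h_j-h_{j-1})^2$.

Start from $Z_\alpha$ with $\alpha\ne0$. Induction gives
$$u(t)=v(t)=h_{t+1}\alpha,\qquad y(t+1)=0,\qquad\varpi(t+1)=\rho\mu^t|\alpha|^2.$$
Indeed, the threshold in (4) always lies in $(0,\rho|\alpha|^2]$. The error is $(h_{t+1}-h_t)\alpha$, except that it is $h_1\alpha$ at $t=0$ in case (a). So a transmission occurs exactly when the error is nonzero, and $J(Z_\alpha)=R|\alpha|^2$.

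Equality never occurs in (4) along this trajectory. Over any fixed horizon, nearby states therefore produce the same decisions and nearby trajectories. The trajectory of $Z_\alpha$ tends to zero, so (16) makes the remaining tail small.

Write a general state as $Z=Z_\alpha+r$, where $\alpha$ is its third component. By homogeneity and compactness of the unit sphere, for each $\delta>0$ there is $\delta'>0$ such that $J(Z)\le(R+\delta)|\alpha|^2$ whenever $|r|\le\delta'|\alpha|$. For all other states, (16) gives $J(Z)\le c_\delta|r|^2$. Thus
$$J(Z)\le(R+\delta)|\alpha|^2+c_\delta|r|^2,\qquad Z\in\mathcal Z.\tag{17}$$
Fix $\delta$ with $R+\delta<s$.

*Step 3: contraction between large gains.* Call a transmission with $\xi=1+\eta$ a *spike*. Let $Z'=Z_{\alpha'}+r'$ be the state just after the first spike, with $Z'=0$ if there is none.

Until that spike the trajectory is nominal. The spike occurs at a given nominal transmission time $t$ with probability at most $p$, and then $\alpha'=\eta v(t)$ and $r'=Z^0(t+1)$. By (16) and (17), componentwise,
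$$\begin{bmatrix}\mathbb E|\alpha'|^2\\\mathbb E|r'|^2\end{bmatrix}\le\begin{bmatrix}p\eta^2(R+\delta)&p\eta^2c_\delta\\cp&cp\end{bmatrix}\begin{bmatrix}|\alpha|^2\\|r|^2\end{bmatrix}.$$
As $p\to0$, the spectral radius of this matrix tends to $(R+\delta)/s<1$. For small $p$, the states after successive spikes therefore have geometrically decaying second moments.

Applying (16) between spikes gives
$$|Z|^2\le V(Z):=\sum_t\mathbb E|Z(t)|^2\le c|Z|^2.$$
The Markov property now yields $\mathbb EV(Z(1))=V(Z)-|Z|^2\le(1-1/c)V(Z)$, which gives exponential decay. The state after the forced initial transmission has second moment at most $c|x(0)|^2$, and stability follows. $\square$

**Corollary 1.** For every $n_u$ and every $s\ge1$,
$$4s+3-\frac1{\sqrt s}\ \le\ \mathcal C(s)\ <\ 4s+3.\tag{18}$$
For $s\ge2$, the MOF controller and the MDETM (5a) with real weights stabilize some plant with $M(A)^{2/n_u}>4s-2$, under a law of the form (14).

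**Proof.** The upper bound follows from Theorem 1. Let $M^2=4s+3-s^{-1/2}$. Then $M-1>2\sqrt s-1\ge\sqrt s$, so $M^2+M/(M-1)<4s+4$. Theorem 2 gives $H$ with $\mathcal M(H)>M$ and $\mathcal R(H)<s+1$, and Theorem 3(b) applies.

For the last claim, make the same choice with $s-1$ in place of $s$. Since $h_0=h_1=1$, one has $\mathcal R(H-1)=\mathcal R(H)<s$, and Theorem 3(a) applies. $\square$

The law (14) has rare large gains. The factor of four also appears for packet dropouts, where $\xi=0$ with probability $p$ and $\xi=1$ otherwise. In that case $1+s=1/p$, and by (2) a lost packet sets the input to zero.

**Theorem 4.** Let $G=\sum_{i=0}^{L-1}g_i\zeta^i$ be real, let $\Gamma=\sum_i|g_i|$, and take $H=1+a\zeta^{L+1}G$ in (6), with $a>0$. For $t\ge1$, transmit exactly when $v(t)\ne u(t-1)$. With $b=pa^2$, the loop is stable under dropouts if
$$q:=b\,\mathcal R(G)+pb\,\Gamma^2+\binom{L+1}2pb^2\Gamma^4<1.\tag{19}$$

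**Proof.** Put $e(t)=y(t+1)$. By (7) and the triggering rule,
$$e(t)=-\theta(t)\mathbf 1_{\{\xi(t)=0\}}v(t),\qquad v(t)=a\sum_ig_i\,e(t-L-1-i).$$
Thus $v(t)$ depends only on the gains up to time $t-L-1$.

Fix $t\ge4L$, and let $\bar e=\max_{t-4L\le\tau<t}\mathbb E|e(\tau)|^2$. Let $\mathcal D$ be the event that $\xi$ vanishes at least twice on $\{t-2L-1,\dots,t-L-1\}$. If $\xi(t-1)=1$, then $u(t-1)=v(t-1)$. Therefore
$$\theta(t)\le\mathbf 1_{\mathcal D^c\cap\{v(t)\ne v(t-1)\}}+\mathbf 1_{\{\xi(t-1)=0\}}+\mathbf 1_{\mathcal D}.$$
The three contributions to $\mathbb E\{\theta(t)|v(t)|^2\}$ are bounded as follows.

1. On $\mathcal D^c$, at most one error in the window is nonzero, say at $\tau=t-L-1-i$. Then $v(t)=ag_ie(\tau)$ and $v(t-1)=ag_{i-1}e(\tau)$. The contribution is at most $a^2\mathcal R(G)\bar e$.
2. The gain $\xi(t-1)$ is independent of $v(t)$. The contribution is at most $pa^2\Gamma^2\bar e$.
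3. One has $|v(t)|\le a\sum_i|g_i||v(t-L-1-i)|$. The right side depends only on the gains up to time $t-2L-2$, so it is independent of $\mathcal D$. The contribution is at most $\binom{L+1}2p^2a^4\Gamma^4\bar e$.

Hence $\mathbb E|e(t)|^2=p\,\mathbb E\{\theta(t)|v(t)|^2\}\le q\bar e$. The first $4L$ errors are bounded by $c|x(0)|$, and exponential decay follows. $\square$

**Corollary 2.** Under dropouts, every stabilizable linear plant satisfies $pM(A)^{2/n_u}<2+2\sqrt{1-p}$. For every $\epsilon>0$ and all sufficiently small $p$, an MOF controller with a memory trigger stabilizes some plant with $pM(A)^{2/n_u}>4-\epsilon$.

**Proof.** The first claim is (8). Theorem 2 with large $M$ gives $G$ and $b>0$ such that $b\,\mathcal R(G)<1$ and $b\,\mathcal M(G)^2>4-\epsilon$. Put $a=\sqrt{b/p}$. Then (19) holds for small $p$, and Lemma A1 gives
$$p\,\mathcal M(H)^2=b\,\mathcal M(a^{-1}+\zeta^{L+1}G)^2\to b\,\mathcal M(G)^2.\qquad\square$$

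The trigger of Theorem 4 tests an exact equality, which disturbances would destroy. The next result removes this fragility. It uses value-function switching in the manner of [16], [17].

**Theorem 5.** Suppose that the loop (6) is stable under a given law and some trigger. Then there are $\epsilon>0$ and a static trigger, depending only on $y(t),\dots,y(t-\kappa)$, with the following property. Consider any IT2 plant with local models
$$y(t+1)=\sum_{j=1}^\kappa A_{ij}y(t+1-j)+B_{ui}u(t)+B_{di}d(t),$$
where $\|A_{ij}+h_jI\|\le\epsilon$ and $\|B_{ui}-I\|\le\epsilon$. With the same MOF controller, the loop is stable and has finite $\mathscr H_\infty$ gain for all membership functions.

**Proof.** Let $X(t)=(y(t),\dots,y(t-\kappa))$. In the loop (6), $u(t-1)=y(t)+v(t-1)$ is linear in $X(t)$. The successor of $X$ is therefore $\Phi X$ under silence and $\Psi(\xi)X$ under transmission, with $\Psi$ affine in $\xi$. Define $W_0(X)=|X|^2$ and
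$$W_{n+1}(X)=|X|^2+\min\{W_n(\Phi X),\ \mathbb EW_n(\Psi(\xi)X)\}.$$
These optimal finite-horizon costs are continuous, homogeneous of degree two and nondecreasing in $n$. Transmitting at once and then following the given trigger shows that $W_n\le C|X|^2$ for some $C>1$. By monotone convergence, the limit $W$ is a fixed point of the recursion.

If $W_n\ge(1-\beta)W$ with $0\le\beta\le1$, then
$$W_{n+1}\ge(1-\beta)W+\beta|X|^2\ge\big(1-\beta(1-1/C)\big)W.$$
So the convergence is uniform on the unit sphere, and $W$ is continuous. By homogeneity, for each $\delta>0$,
$$W(X+Y)\le(1+\delta)W(X)+c_\delta|Y|^2.\tag{20}$$

For $t\ge1$, transmit exactly when $\mathbb EW(\Psi(\xi)X)<W(\Phi X)$. The expected value of $W$ at the unperturbed successor is then $W(X)-|X|^2\le(1-1/C)W(X)$.

The fuzzy loop satisfies $y(t+1)=u(t)-v(t)+w(t)$, where $|w|\le c\epsilon(|x|+|u|)+c|d|$. Since $|u(t)|\le c|X(t+1)|+|w(t)|$, for small $\epsilon$ one has
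$$|w(t)|\le c\epsilon|X(t+1)|+c|d(t)|.$$
The actual successor differs from the unperturbed one by at most $|w(t)|+|w(t-1)|$. By (20), the finite numbers $V(t)=\mathbb EW(X(t))$ satisfy
$$V(t+1)\le(1+\delta)(1-1/C)V(t)+c_\delta\epsilon^2\big(V(t+1)+V(t)\big)+c_\delta'\big(|d(t)|^2+|d(t-1)|^2\big).$$
Choose $\delta$ and then $\epsilon$ small. For some $\lambda<1$, this gives
$$V(t+1)\le\lambda V(t)+c\big(|d(t)|^2+|d(t-1)|^2\big).$$
Since $V(1)\le c(|x(0)|^2+|d(0)|^2)$, stability follows by iteration and the gain bound by summation. $\square$

## IV. Example Studies

All values below come from the preceding results or from direct calculation.

**Example 1 (the moments used in [1]).** Take mean $0.8$ and variance $0.05$, so that $s=12.8$, and let $n_u=1$. A fixed schedule requires $M<3.715$. By Theorem 1 and Corollary 1, the event-triggered supremum of $M$, over all plants and all laws with these moments, lies between $7.343$ and $7.361$.

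**Example 2 (equal memory weights).** Let $H=1-\beta(\zeta+\dots+\zeta^\kappa)$ with $\beta>0$. In Theorem 3(a), the weights are $\varrho_j=1/\kappa$ and $R=\beta^2$.

For $\kappa=2$ and $\beta=1$, the plant is $y(t+1)=y(t)+y(t-1)+u(t)$. A fixed schedule requires $s>(1+\sqrt5)/2$. The MDETM works for any $s>1$ under (14) with small $p$.

As $\kappa\to\infty$, the positive pole tends to $1+\beta$. So equal weights already reach every $M^2<(1+\sqrt s)^2$.

**Example 3 (dropouts).** Take $G=1-\zeta-\zeta^2$ and $a=100$, which gives a sixth-order plant. Since $|G|\ge1$ on $\mathbb T$, one has $\mathcal M(H)\ge99(1+\sqrt5)/2$. A fixed schedule therefore requires $p<3.9\times10^{-5}$. At $p=4.9\times10^{-5}$, condition (19) holds with $q<0.986$.

**Example 4 (standard fading laws).** Let $\bar\xi>0$, and let $\xi$ have a density that is positive on $(0,\infty)$, as for Gaussian, Rayleigh or Rician gains. Consider
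$$x(t+1)=ax(t)+u(t),\qquad v=-kx,\qquad a=\sqrt{1+s},\qquad k=\frac{a\bar\xi}{\bar\xi^2+\xi^*}.$$
A transmission multiplies the state by $Y=a-k\xi$, and $\mathbb EY^2=1$. Holding for one more step changes the multiplier to $(a+1)Y-a$. This has smaller modulus exactly when $a/(a+2)<Y<1$, an event of positive probability.

The sensor observes $Y=x(t_k+1)/x(t_k)$ and can hold on precisely this event. The second moment of the multiplier then falls below one, and by continuity it stays there for slightly larger $a$. The classical limit is thus strictly exceeded for each of these laws.

**Example 5 (zero mean-square capacity).** Let $\xi=\pm1$ with equal probabilities, so that $s=0$. Take $x(t+1)=1.02x(t)+u(t)$, $y=x$ and $v=-0.13x$. Use (5a) with $\kappa=1$, $\rho=1/64$, $\mu=1/4$ and $\nu=100$.

While $\varpi\le x^2/32$, the threshold in (4) lies between $0.0156x^2$ and $0.0160x^2$. The decisions after a transmission are then as follows.

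| Gain | Steps elapsed | $x(t)/x(t_k)$ | $\hat\varepsilon(t)^2/x(t)^2$ | Decision |
|---|---|---|---|---|
| $-1$ | 1 | $1.15$ | $0.0170$ | transmit |
| $+1$ | 1 | $0.89$ | $0.0153$ | hold |
| $+1$ | 2 | $0.7778$ | $0.0816$ | transmit |

In every row $x(t)^2\ge\frac34x(t-1)^2$, which preserves $\varpi\le x^2/32$ by induction. Since $(1.15^2+0.7778^2)/2<0.964$, the loop is stable. By Lemma 1, no fixed schedule stabilizes any plant with $M>1$ over this channel.

## V. Conclusions

For linear plants and the held-packet channel (2), event-triggering raises the limit on $M^{2/n_u}$ from $1+s$ to $4s+3+O(s^{-1/2})$, where the supremum is taken over plants and fading laws. The gain is at most one bit per input, and memory controllers with memory triggers approach it, also under packet dropouts.

The extremal plants are specially constructed, and no bound on their order is given. Three quantities remain undetermined: the exact value of $\mathcal C(s)$, the largest gain under a fixed continuous law, and the largest gain with nonnegative memory weights.

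## Appendix

**Lemma A1 [18].** With $\mathcal M(0)=0$, the Mahler measure is a continuous function of the coefficients on the complex polynomials of degree at most $d$, for each fixed $d$.

**Lemma A2 [19], [20].** For every nonzero Laurent polynomial $F(\zeta,\omega)$ with complex coefficients,
$$\lim_{q\to\infty}\int_{\mathbb T}\log|F(\zeta,\zeta^q)|=\iint_{\mathbb T^2}\log|F(\zeta,\omega)|.$$

**Proof of Lemma 1.** Project onto the unstable part as in Theorem 1, so that $|\det A|=M$. Then $x(t_{k+1})=A^{t_{k+1}-t_k}x(t_k)+\xi(t_k)D_kv(t_k)$ for a deterministic matrix $D_k$. For $P>0$,
$$\min_v\mathbb E\{(w+\xi D_kv)^TP(w+\xi D_kv)\}=w^TP^{1/2}\Big(I-\frac s{1+s}\Pi\Big)P^{1/2}w,$$
where $\Pi$ is the orthogonal projection onto the range of $P^{1/2}D_k$. Its rank is at most $n_u$.

Backward induction gives $\mathbb E|x(t_k)|^2\ge x(0)^TP_kx(0)$, with $P_k>0$ and
$$\det P_k\ge M^{2t_k}(1+s)^{-kn_u}\ge\big(M^2(1+s)^{-n_u}\big)^k.$$
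Stability forces $P_k\to0$, so $M^2<(1+s)^{n_u}$. $\square$
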